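# The cost of ultimate approximations in default and autoepistemic logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ultimate semantics of finite propositional default and autoepistemic theories. These semantics depend only on the operator of a theory, and for logic programs they stay within the second level of the polynomial hierarchy. We show that in default and autoepistemic logics the ultimate Kripke-Kleene, well-founded and stable semantics are EXPTIME-complete. This holds already for disjunction-free default theories, whose standard well-founded semantics is polynomial. No other choice of approximation removes the cost. A consequence relation for default logic requires exponential time if it depends only on the operator, respects monotone inference rules, and draws only conclusions justified by stable fixpoints of approximations.

We also show that the ultimate extensions of a default theory are exactly the Reiter extensions of theories with the same operator, and that such theories may have to be exponentially large. Finally, we classify credulous reasoning for normal, semi-normal and arbitrary defaults, with and without disjunction. In each case it is either EXPTIME-complete or no harder than in Reiter's logic.

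## 1 INTRODUCTION

A logic program, a default theory [Rei80] and an autoepistemic theory [Moo85] each determine an operator on a complete lattice. Not every fixpoint of this operator is an acceptable belief state, since some rest on circular arguments. Approximation theory selects the constructive ones. It extends the operator to pairs of lower and upper bounds, and derives from this approximation the Kripke-Kleene, well-founded and stable fixpoints. Reiter's extensions arise in this way [DMT00].

The standard approximations are read off the syntax. Two theories with the same operator may therefore have different extensions. Denecker, Marek and Truszczyński [DMT02] removed this dependence by showing that each operator has a most precise, or *ultimate*, approximation. They proposed it for all three formalisms and suggested that it might help in computing default extensions.

Their complexity analysis concerned logic programs. There, the existence of an ultimate stable model is $\Sigma^P_2$-complete, and the ultimate well-founded model can be computed in polynomial time with an NP oracle. Later studies of aggregates [PDB07] and abstract dialectical frameworks [SW15] also placed ultimate semantics in the polynomial hierarchy. The ultimate semantics of default and autoepistemic logics are discussed in [DMT11], but we know of no determination of their complexity. Standard reasoning in these logics lies on the second level of the hierarchy [Got92], so one might expect the third.

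We show that these semantics are EXPTIME-complete. The reason is that a lower bound in these logics is a set of possible worlds. The ultimate approximation can remove worlds from it a few at a time, for exponentially many steps, and this process can evaluate an alternating computation.

Our results, all for finite propositional theories, are the following.

1. Ultimate extensions are the Reiter extensions of theories with the same operator (Corollary 3.3). Passing to such a theory can require exponentially many defaults (Theorem 4.3).
2. All three ultimate semantics, in both logics, are EXPTIME-complete. Time $2^{O(n)}$ suffices for theories of size $n$, and time $2^{o(n)}$ does not (Theorem 4.1). No complexity-theoretic hypothesis is used.
3. The lower bound holds for every consequence relation that is determined by the operator, respects monotone rules, and is justified by stable fixpoints of some approximation (Theorem 4.2). Thus the cost belongs to the aim pursued in [DMT02], whichever approximation is used to achieve it.
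4. For normal default theories, the ultimate extensions are the grounded fixpoints of [BVD15]. For disjunction-free semi-normal theories they are Reiter's extensions. In these two classes credulous reasoning costs no more than in Reiter's logic. For general semi-normal theories it is EXPTIME-complete (Section 5).

## 2 PRELIMINARIES

Let $At$ be a finite set of atoms. A *world* is a subset of $At$, and $\Omega$ is the set of all worlds. A *structure* is a set $Q\subseteq\Omega$. We write $Q\models\varphi$ if $\varphi$ holds in all worlds of $Q$, and $\mathrm{Mod}(\cdot)$ for the set of models. A formula is *consistent with* $Q$ if it holds in some world of $Q$. Structures are ordered by reverse inclusion, so $\Omega$ is the least one. To avoid confusion, we state everything in terms of $\subseteq$.

A *pair* is $(P,S)$ with $S\subseteq P\subseteq\Omega$. It represents the interval $[P,S]=\{Q: S\subseteq Q\subseteq P\}$. We write $(P,S)\le_p(P',S')$ if $[P',S']\subseteq[P,S]$. An *approximation* of an operator $O$ on structures is a $\le_p$-monotone operator $A=(A^1,A^2)$ on pairs such that $A(Q,Q)=(O(Q),O(Q))$.

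We recall the following from [DMT02, Sections 3 and 4]. The least fixpoint of $A$ is its *Kripke-Kleene fixpoint* $\mathrm{KK}(A)$. A fixpoint $(P,S)$ of $A$ is *stable* if

- $P$ is the limit of the *lower iteration*, which applies $A^1(\cdot,S)$ repeatedly to $\Omega$, and
- $S$ is the limit of the *upper iteration*, which applies $A^2(P,\cdot)$ repeatedly to $P$.

There is a least stable fixpoint, the *well-founded fixpoint* $\mathrm{WF}(A)$. It is reached from $(\Omega,\emptyset)$ by repeatedly replacing a pair with the limits of its two iterations, and $\mathrm{KK}(A)\le_p\mathrm{WF}(A)$.

The *ultimate approximation* of $O$ is
$$U(P,S)=\Big(\bigcup_{Q\in[P,S]}O(Q),\ \bigcap_{Q\in[P,S]}O(Q)\Big).$$
Every approximation $A$ of $O$ satisfies $A(P,S)\le_pU(P,S)$, $\mathrm{KK}(A)\le_p\mathrm{KK}(U)$ and $\mathrm{WF}(A)\le_p\mathrm{WF}(U)$. If $(X,X)$ is stable for $A$, it is stable for $U$. We call $X$ an *ultimate extension* if $(X,X)$ is stable for $U$. Equivalently, $O(X)=X$ and the lower iteration of $U^1(\cdot,X)$ ends at $X$.

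A *default* is an expression $\alpha:B/\gamma$, with a prerequisite $\alpha$, a finite and possibly empty set $B$ of justifications, and a consequent $\gamma$. A *default theory* is $\Delta=(D,W)$, with $D$ a finite set of defaults and $W$ a finite set of formulas. Let $J$ be the set of all justifications in $D$, and let $\mathrm{con}(Q)$ consist of those consistent with $Q$. For $C\subseteq J$ we put
$$G(P,C)=\mathrm{Mod}\big(W\cup\{\gamma:\ (\alpha:B/\gamma)\in D,\ P\models\alpha,\ B\subseteq C\}\big).$$
This set grows with $P$ and shrinks as $C$ grows.

A default *fires* in $Q$ if $Q\models\alpha$ and $B\subseteq\mathrm{con}(Q)$. The operator of $\Delta$ is $E_\Delta(Q)=G(Q,\mathrm{con}(Q))$, and its fixpoints are the *weak extensions*. The *standard approximation* of $E_\Delta$ is
$$(P,S)\mapsto\big(G(P,\mathrm{con}(S)),\,G(S,\mathrm{con}(P))\big).$$
Its stable fixpoints of the form $(X,X)$ correspond to Reiter's extensions [DMT00]. We identify extensions with their sets of models. We call two theories over $At$ *equivalent* if they have the same operator.

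A default is *semi-normal* if it has exactly one justification and this justification entails its consequent. It is *normal* if the two are equal. A theory is *disjunction-free* if all formulas in it are conjunctions of literals. Unlike [KS91], we do not include semi-normality in this term. For disjunction-free theories, every value of $G$ is described by a set of literals, so the standard well-founded fixpoint is computable in polynomial time.

An *autoepistemic theory* $T$ is a finite set of formulas with a modal operator $K$. Given a structure $Q$, the formula $K\varphi$ is true if $\varphi$ is true at all worlds of $Q$. The operator $D_T$ maps $Q$ to the set of worlds at which $T$ is then true. Konolige's translation [Kon88] replaces $\alpha:B/\gamma$ by $K\alpha\wedge\bigwedge_{\beta\in B}\neg K\neg\beta\to\gamma$. It has linear size and turns $\Delta$ into a theory $T$ with $D_T=E_\Delta$.

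The *size* of a theory is its number of symbols, each atom counting as one. In decision problems, $At$ consists of the atoms of the input.

## 3 ULTIMATE SEMANTICS FOR DEFAULT LOGIC

Fix $\Delta$, with $m=|D|$ and $k=|J|$, and let $U$ be the ultimate approximation of $E_\Delta$. We first show that $U$ reasons by cases on which justifications fail. For $B,C\subseteq J$ we define
$$P|C=P\cap\mathrm{Mod}(\{\neg\beta:\beta\in J\setminus C\}),\qquad H_B(P)=\bigcup_{B\subseteq C\subseteq J}G(P|C,C).$$

**Lemma 3.1**

1. *If $Q\subseteq P$ and $B\subseteq\mathrm{con}(Q)$, then $E_\Delta(Q)\subseteq H_B(P)$.*
2. *For every pair, $U^1(P,S)=H_{\mathrm{con}(S)}(P)$.*
3. *For every pair, $U^2(P,S)$ is the set of models of $W$ and of the consequents of those defaults $\alpha:B/\gamma$ for which $S\models\alpha$ and each $\alpha\wedge\beta$, $\beta\in B$, is consistent with $P$.*

Proof: (1) For $C=\mathrm{con}(Q)$ we have $Q\subseteq P|C$. Hence $E_\Delta(Q)=G(Q,C)\subseteq G(P|C,C)$.

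(2) The inclusion $\subseteq$ follows from (1). Conversely, let $C\supseteq\mathrm{con}(S)$ and $Q=P|C$. Then $Q\in[P,S]$ and $\mathrm{con}(Q)\subseteq C$, so $G(Q,C)\subseteq E_\Delta(Q)\subseteq U^1(P,S)$.

(3) The set $U^2(P,S)$ is defined by $W$ and the consequents of the defaults that fire somewhere in $[P,S]$. A default with prerequisite $\alpha$ does so exactly when $P\cap\mathrm{Mod}(\alpha)$ contains $S$ and the default fires in $P\cap\mathrm{Mod}(\alpha)$. □

Put $P^B_0=\Omega$ and $P^B_{t+1}=H_B(P^B_t)$. Since $H_B$ is monotone, this sequence decreases. The set $P^B_{t+1}$ is determined by the collection of all $(C,d)$ such that $P^B_t|C$ satisfies the prerequisite of the default $d$. This collection grows with $t$ and has at most $2^km$ members. Hence the sequence is constant from $N=2^km+1$ on. By the definition of $H_B$, each $P^B_t$ is defined by a formula $\psi^B_t$ of size $O(2^k|\Delta|)$.

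The next theorem compiles this case analysis into defaults. It is an analogue of the classical fact that listing all prime implicants of a Boolean function makes its three-valued evaluation as precise as possible (compare [Huf57]).

**Theorem 3.2** *There is a theory $\Delta^*$ equivalent to $\Delta$, of size $O(16^k|\Delta|^2)$, whose standard approximation has the same stable fixpoints as $U$.*

Proof: Let $\Delta'$ be $\Delta$ together with the defaults $\psi^B_t:B/\psi^B_{t+1}$, for $B\subseteq J$ and $t\le N$. If one of them fires in $Q$, then by Lemma 3.1(1) its consequent already holds in $E_\Delta(Q)$. So $\Delta'$ is equivalent to $\Delta$.

We obtain $\Delta^*$ from $\Delta'$ by replacing each justification $\beta$ with $\alpha\wedge\beta$, where $\alpha$ is the prerequisite of its default. This does not change where a default fires. There are $2^k(N+1)$ new defaults, each of size $O((k+2)2^k|\Delta|)$, which gives the size bound.

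Let $A$ be the standard approximation for $\Delta^*$. Lemma 3.1(3), applied to $\Delta'$, gives $A^2=U^2$.

Let $(P,S)$ be a fixpoint of $A$ or of $U$, and let $B=\mathrm{con}(S)\subseteq J$. Then $S=U^2(P,S)\subseteq E_\Delta(S)$. By induction and Lemma 3.1(2), $S\subseteq P^B_t$ and $U^1(P^B_t,S)=P^B_{t+1}$ for all $t$. Also $A^1(P^B_t,S)=P^B_{t+1}$. Here $\supseteq$ holds because $U$ is at least as precise as $A$, and $\subseteq$ holds because the new default with indices $B$ and $\min(t,N)$ applies.

Thus $A$ and $U$ have the same lower and upper iterations at $(P,S)$. If $(P,S)$ is stable for one of them, it consists of the limits of these iterations, and so it is a stable fixpoint of the other. □

Equivalent theories have the same ultimate approximation. Together with the facts recalled in Section 2, this gives the following description.

**Corollary 3.3** *A structure is an ultimate extension of $\Delta$ if and only if it is a Reiter extension of some theory equivalent to $\Delta$. The ultimate well-founded fixpoint is the most precise of the standard well-founded fixpoints of these theories.*

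## 4 THE COST OF ULTIMATE APPROXIMATIONS

We consider five *ultimate reasoning problems*. Given a theory and a literal, they ask whether

- the literal holds in the first component of $\mathrm{KK}(U)$;
- it holds in the first component of $\mathrm{WF}(U)$;
- it holds in some ultimate extension (credulous reasoning);
- it holds in all ultimate extensions (skeptical reasoning);
- an ultimate extension exists.

**Theorem 4.1** *For default theories and for autoepistemic theories, all five problems are EXPTIME-complete. On theories of size $s$ they are decidable in time $2^{O(s)}$ and, for some $\varepsilon>0$, not in time $O(2^{\varepsilon s})$. The lower bounds hold already for disjunction-free default theories with defaults of bounded length whose operator never takes the value $\emptyset$.*

One might hope to keep independence from syntax at a lower cost by giving up some precision. To examine this, let $\vdash$ be any relation between default theories and atoms. We consider three conditions on it.

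- **(I) Invariance.** Equivalent theories have the same consequences.
- **(M) Monotone rules.** If the closure of $W$ under classical consequence and the justification-free defaults is consistent and is the only weak extension of $\Delta$, then $\Delta\vdash p$ for every atom $p$ in this closure.
- **(C) Constructivity.** If $\Delta\vdash p$, then some approximation of $E_\Delta$ has a stable fixpoint $(P,S)$ with $P\models p$.

Condition (M) concerns only theories whose meaning is settled by ordinary inference rules. In (C), the approximation and the fixpoint may depend on $\Delta$ and $p$ in any way. In particular, (C) holds if every consequence lies in a Reiter extension of some equivalent theory.

**Theorem 4.2** *There is $\varepsilon>0$ with the following property. Every relation that satisfies (I), (M) and (C) on all finite propositional default theories is EXPTIME-hard and is not decidable in time $O(2^{\varepsilon|\Delta|})$. This remains so when its inputs are restricted to disjunction-free theories.*

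Any two of the conditions can be met in the polynomial hierarchy. Standard well-founded consequence satisfies (M) and (C) and is in $\Delta^P_2$ [DMT00]. Truth in some weak extension satisfies (I) and (M) and is in $\Sigma^P_2$. The empty relation satisfies (I) and (C). Ultimate well-founded consequence satisfies all three.

The third result shows that the exponential size in Theorem 3.2 is necessary.

**Theorem 4.3** *For every $n\ge2$ there is a disjunction-free theory of size $O(n)$ that has an ultimate extension, and such that every equivalent theory with a Reiter extension has at least $2^n$ defaults.*

The rest of this section proves the three theorems.

### The upper bound

By Konolige's translation it suffices to treat an autoepistemic theory $T$. Let $K\varphi_1,\dots,K\varphi_\ell$ be its modal subformulas, nested ones included. The *type* of $Q$ is the set of $i$ such that $K\varphi_i$ is true in $Q$.

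For $v\subseteq\{1,\dots,\ell\}$, let $\varphi^v$ result from $\varphi$ by replacing each outermost $K\varphi_i$ with true if $i\in v$, and with false otherwise. Induction on modal depth shows that $Q$ has type $v$ if and only if
$$i\in v\iff Q\models\varphi_i^v\qquad(1\le i\le\ell).$$
In that case $D_T(Q)=\mathrm{Mod}(T^v)$.

Given a pair $(P,S)$, let $Q_v=P\cap\mathrm{Mod}(\{\varphi^v_i:i\in v\})$. If some $Q\in[P,S]$ has type $v$, then $S\subseteq Q\subseteq Q_v$, and the displayed condition shows that $Q_v$ has type $v$ as well. So we find all types occurring in $[P,S]$ by inspecting the $2^\ell$ structures $Q_v$. With structures stored as lists of worlds, this evaluates $U$ in time $2^{O(|T|)}$.

A chain of structures has at most $2^{|At|}+1$ members. Hence $2^{O(|T|)}$ evaluations suffice to compute $\mathrm{KK}(U)$ and $\mathrm{WF}(U)$, and to test each of the $2^\ell$ candidates $\mathrm{Mod}(T^v)$ for being an ultimate extension.

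### Shift games

For the lower bounds we use a convenient form of alternating computation. A *shift game* consists of a finite alphabet $\Sigma$, two functions $f_0,f_1:\Sigma^2\to\Sigma$, and a partition of the letters into *accepting*, *existential* and *universal* ones. A word of length $n\ge2$ has the kind of its last letter. Its two successors are
$$s_b(a_1\dots a_n)=a_2\dots a_n\,f_b(a_1,a_n)\qquad(b=0,1).$$
Let $\mathrm{Acc}_0=\emptyset$. Let $\mathrm{Acc}_{t+1}$ consist of the accepting words, the existential words with some successor in $\mathrm{Acc}_t$, and the universal words with both successors in $\mathrm{Acc}_t$. These sets increase with $t$. A word is *accepted* if it belongs to one of them.

**Lemma 4.4** *For every language $L$ decidable in time $2^{O(n)}$ there are a shift game and a polynomial-time map $v\mapsto u$, with $|u|=O(|v|+1)$, such that $v\in L$ if and only if $u$ is accepted.*

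Proof: By [CKS81], $L$ is accepted by an alternating Turing machine in linear space. We may assume that it has one tape of linear length with end markers, that it always has two possibly equal moves, and that it rejects by looping.

Join the ends of the tape to form a ring. We can make the head move only to the right. To simulate a left move, the machine puts a placeholder in the scanned cell and keeps in its state the symbol it meant to write. It then goes around the ring, exchanging the kept symbol with each scanned one. Back at the placeholder, it treats the kept symbol as the scanned one. The contents of the ring have moved one cell to the right, as required.

Let the letters be pairs (tape symbol, state), each having the kind of its state. A word lists the ring beginning with the scanned cell, and its last letter carries the current state. Let $f_b((\sigma,q'),(\sigma',q))$ be the symbol written and the state entered by move $b$ in state $q$ on $\sigma$. Then $s_b$ performs move $b$, and we take for $u$ the initial configuration. □

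### The simulation

Fix a shift game and a word $u=u_1\dots u_n$. We define a theory $\Delta_u$ with $W=\emptyset$. Its atoms are $x_{i,a}$ ($0\le i\le n$, $a\in\Sigma$) and $z,g_0,g_1,h$. We write
$$\gamma\leftarrow p_1,\dots,p_\mu,\ \mathbf{not}\,q_1,\dots,\mathbf{not}\,q_\nu$$
for the default $p_1\wedge\dots\wedge p_\mu:\{\neg q_1,\dots,\neg q_\nu\}/\gamma$. The rules are as follows, with $b$ ranging over $0,1$.

1. $\neg x_{i+1,a}\leftarrow\mathbf{not}\,x_{i,a},\ \mathbf{not}\,z,\ \mathbf{not}\,h$, for $0\le i<n$ and $a\in\Sigma$.
2. $p\leftarrow h$, for every atom $p$.
3. $g_b\leftarrow z$; and $g_b\leftarrow x_{0,a},x_{n-1,a'},x_{n,a''}$ whenever $a''\ne f_b(a,a')$.
4. $h\leftarrow\mathbf{not}\,z$; and $h\leftarrow\mathbf{not}\,x_{i,u_i}$ for $1\le i\le n$.
5. A rule with head $g_0\wedge g_1\wedge h$ for each of the following bodies, called *alarms*:
   - (a) for $0\le i\le n$, the body listing $\mathbf{not}\,x_{i,a}$ for all $a\in\Sigma$, and the bodies $x_{i,a},x_{i,a'}$ with $a\ne a'$;
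   - (b) $x_{n,a}$ for accepting $a$; $x_{n,a},g_b$ for existential $a$; and $x_{n,a},g_0,g_1$ for universal $a$.

The theory is disjunction-free. For a fixed game its rules have bounded length and its size is $O(n)$.

The intuition is that a world which spells a word and omits $g_b$ records that the $b$-th successor of this word has not yet been accepted. A structure can hold the records for both successors at once, which provides the alternation. Rule 1 passes the information on to a predecessor. The atom $h$ becomes known when $u$ is accepted.

A rule fires in $Q$ exactly when its body is true in the set of atoms $\bigcap Q$, where $\bigcap\emptyset=At$. Let $F(I)$ be the set of models of the heads of the rules whose bodies are true in $I$. Writing $E$ for the operator of $\Delta_u$, we have $E(Q)=F(\bigcap Q)$.

**Lemma 4.5** *For every $Q$, $E(Q)\ne\emptyset$ and $E^3(Q)=\{At\}$. In particular, $\{At\}$ is the only weak extension.*

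Proof: If $h\in I$, then $F(I)=\{At\}$. If $h\notin I$, the heads that fire negate some atoms $x_{i,a}$ and assert some of $g_0,g_1,h$. They are consistent and do not mention $z$. So $F(I)\neq\emptyset$, and $h\leftarrow\mathbf{not}\,z$ fires in $F(I)$. In both cases $E^2(Q)\models h$, and hence $E^3(Q)=\{At\}$. □

Let $P_0=\Omega$ and
$$P_{t+1}=U^1(P_t,\emptyset)=\bigcup_{Q\subseteq P_t}F\big(\textstyle\bigcap Q\big).$$
Each $P_t$ contains the world $At$. Adding this world to $Q$ does not change $\bigcap Q$, so also $U^1(P_t,\{At\})=P_{t+1}$.

For a word $c=c_1\dots c_n$ let $[c]=\{x_{i,c_i}:1\le i\le n\}$. Let $\tau$ be the least $t$ with $u\in\mathrm{Acc}_t$, and let $\tau=\infty$ if there is none.

**Lemma 4.6** *For all finite $t\le\tau$, all $d\in\Sigma^n$ and $b\in\{0,1\}$:*

- *(i) if $s_b(d)\in\mathrm{Acc}_t$, then every $w\in P_t$ with $[d]\subseteq w$ contains $g_b$;*
- *(ii) if $s_b(d)\notin\mathrm{Acc}_t$, then $[d]\cup Y\cup\{g_{1-b},h\}\in P_t$ for every $Y\subseteq\{z\}\cup\{x_{0,a}:a\in\Sigma\}$;*
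- *(iii) if $t<\tau$, then $At\setminus\{h\}\in P_t$, and if $t=\tau$, then $P_t\models h$.*

Proof: The case $t=0$ is clear. Assume the statements for some $t<\tau$.

Call $I\subseteq At$ *clean* if $h\notin I$ and no alarm is true in $I$. If $I$ is not clean, then $F(I)\models g_0\wedge g_1\wedge h$. If $I$ is clean, then by the alarms (a) it contains exactly one atom $x_{i,a_i}$ for each $i$. We say that it *reads* $a_0a_1\dots a_n$. We make two claims, for $a_0\in\Sigma$ and $c\in\Sigma^n$.

*Claim A. If $Q\subseteq P_t$ and $\bigcap Q$ is clean and reads $a_0c$, then $c\notin\mathrm{Acc}_{t+1}$.*

Every world of $Q$ contains $[c]$. By (i), $g_b\in\bigcap Q$ whenever $s_b(c)\in\mathrm{Acc}_t$. So $c\in\mathrm{Acc}_{t+1}$ would make an alarm (b) true.

*Claim B. If $c\notin\mathrm{Acc}_{t+1}$, there is $Q\subseteq P_t$ such that $\bigcap Q$ is clean and reads $a_0c$. We may prescribe whether $z\in\bigcap Q$.*

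Let $Y$ be $\{x_{0,a_0}\}$ or $\{x_{0,a_0},z\}$, as prescribed. Let $Q$ consist of $At\setminus\{h\}$ and the worlds $[c]\cup Y\cup\{g_{1-b},h\}$ for those $b$ with $s_b(c)\notin\mathrm{Acc}_t$. There is at least one such $b$. By (ii) and (iii), $Q\subseteq P_t$. Moreover,
$$\textstyle\bigcap Q=[c]\cup Y\cup\{g_b:s_b(c)\in\mathrm{Acc}_t\},$$
and this set is clean because $c\notin\mathrm{Acc}_{t+1}$.

We now prove the three statements for $t+1$.

(i) Suppose $w\in F(I)$, where $I=\bigcap Q$ and $Q\subseteq P_t$, and suppose $[d]\subseteq w$ and $g_b\notin w$. Then $I$ is clean and reads some $a_0\dots a_n$. By rule 3, $z\notin I$ and $a_n=f_b(a_0,a_{n-1})$. By rule 1, $w$ contains no $x_{i+1,a}$ with $a\ne a_i$, so $d=a_0\dots a_{n-1}$. Hence $s_b(d)=a_1\dots a_n$, which is not in $\mathrm{Acc}_{t+1}$ by Claim A.

(ii) Let $c=s_b(d)\notin\mathrm{Acc}_{t+1}$. Claim B gives a clean $I$ that reads $d_1c$ and omits $z$, with $F(I)\subseteq P_{t+1}$. The heads that fire are the literals $\neg x_{i,a}$ with $i\ge1$ and $a\ne d_i$, the atom $h$, and possibly $g_{1-b}$. All the required worlds satisfy them.

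(iii) Suppose a world of $P_{t+1}$ omits $h$. It lies in $F(\bigcap Q)$ for some $Q\subseteq P_t$ with $\bigcap Q$ clean. By rule 4, $\bigcap Q$ reads $a_0u$ for some $a_0$. Claim A gives $t+1<\tau$. Conversely, if $t+1<\tau$, Claim B gives $Q\subseteq P_t$ such that $\bigcap Q$ is clean, contains $z$ and reads some $a_0u$. Only instances of rule 3 fire in $Q$, so $At\setminus\{h\}\in P_{t+1}$. □

**Proposition 4.7**

1. *If $u$ is accepted, then $P_{\tau+1}=\{At\}$ and $\mathrm{KK}(U)=\mathrm{WF}(U)=(\{At\},\{At\})$. Thus $\{At\}$ is an ultimate extension.*
2. *If $u$ is not accepted, then $P\not\models h$ for every stable fixpoint $(P,S)$ of every approximation of $E$. Thus there is no ultimate extension.*

Proof: (1) Since $P_\tau\models h$, the operator $E$ maps every subset of $P_\tau$ to $\{At\}$. By monotonicity and induction, every fixpoint $(P,S)$ of $U$ satisfies $P\subseteq P_t$ for all $t$. So $(\{At\},\{At\})$ is the only fixpoint of $U$.

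(2) Let $(P,S)$ be a stable fixpoint of $A$. For $Q\in[P,S]$ we have $(P,S)=A(P,S)\le_p(E(Q),E(Q))$, so $E$ maps $[P,S]$ into itself. By Lemma 4.5 this interval contains $\{At\}$. Hence $S$ is $\emptyset$ or $\{At\}$.

Let $R_t$ be the lower iteration of $A^1(\cdot,S)$. If $R_t\supseteq P_t$, then
$$R_{t+1}\supseteq A^1(P_t,S)\supseteq U^1(P_t,S)=P_{t+1}.\tag{$*$}$$
By Lemma 4.6(iii), every $R_t$ contains $At\setminus\{h\}$, and so does the limit $P$. □

### The lower bounds

Consider any problem whose answer on $\Delta_u$ is always one value when $u$ is accepted and the opposite value when it is not. By padding, some EXPTIME-complete language is decidable in time $2^{O(n)}$. So Lemma 4.4 makes the problem EXPTIME-hard.

By the time hierarchy theorem, there is also a language decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Its reduction satisfies $|\Delta_u|\le\lambda(|v|+1)$ for a constant $\lambda$. So the problem is not decidable in time $O(2^{\varepsilon|\Delta|})$, where $\varepsilon=1/(2\lambda)$.

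Proof of Theorem 4.1: By Proposition 4.7 and the inequality $\mathrm{KK}(U)\le_p\mathrm{WF}(U)$, all five problems are of this kind. The query is $\neg h$ for skeptical reasoning and $h$ otherwise. Konolige's translation carries the lower bounds to autoepistemic logic, with a smaller $\varepsilon$. The upper bound was proved above. □

Proof of Theorem 4.2: It suffices to show that $\Delta_u\vdash h$ exactly when $u$ is accepted. If $u$ is not accepted, then (C) and Proposition 4.7(2) give $\Delta_u\nvdash h$.

Suppose $u$ is accepted. By Lemma 3.1(2), the formula $\psi^\emptyset_t$ of Section 3 defines $P_t$. Let $\Delta'$ be $\Delta_u$ together with the justification-free defaults $\psi^\emptyset_t:\emptyset/\psi^\emptyset_{t+1}$, for $t\le\tau$. By Lemma 3.1(1), $\Delta'$ is equivalent to $\Delta_u$. So its only weak extension is $\{At\}$.

The closure under the justification-free defaults of $\Delta'$ holds in every weak extension, and hence in $\{At\}$. It also contains $\psi^\emptyset_{\tau+1}$, whose only model is $At$. Thus (M) gives $\Delta'\vdash h$, and (I) gives $\Delta_u\vdash h$. The reduction never has to construct the large theory $\Delta'$. □

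Proof of Theorem 4.3: We use a binary counter. The letters are pairs (digit, carry) in $\{0,1\}^2$, a separator $\#$, and a letter $\star$. The letter $\star$ is accepting and the others are existential. The carry of $\#$ and of $\star$ is $1$. We let $f_0=f_1=f$. If $a'$ has carry $\kappa$, we put
$$f((\delta,\kappa'),a')=(\delta\oplus\kappa,\ \delta\wedge\kappa),\qquad f(\star,a')=\star,$$
and we let $f(\#,a')$ be $\#$ for $\kappa=0$ and $\star$ for $\kappa=1$.

Starting from $u=(0,0)^{n-1}\#$, every $n$ moves increment a number with $n-1$ binary digits. The letter $\star$ first appears after $n2^{n-1}$ moves. So $u$ is accepted, $\tau>2^n$, and $\Delta_u$ has an ultimate extension.

Let an equivalent theory with $m'$ defaults have a Reiter extension. This extension must be $\{At\}$. Its standard lower iteration $R_t$ reaches $\{At\}$ by step $m'+1$, since the set of applied defaults can grow at most $m'$ times. By $(*)$ and Lemma 4.6(iii), $At\setminus\{h\}\in R_t$ for $t<\tau$. Hence $m'+1\ge\tau>2^n$. □

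## 5 NORMAL AND SEMI-NORMAL DEFAULTS

We now determine which of the familiar restrictions on defaults remove the exponential cost.

**Theorem 5.1** *Deciding whether a literal holds in some ultimate extension has the following complexity.*

| Defaults | Disjunction-free theories | Arbitrary formulas |
|---|---|---|
| normal | NP-complete | $\Sigma^P_2$-complete |
| semi-normal | NP-complete | EXPTIME-complete |
| arbitrary | EXPTIME-complete | EXPTIME-complete |

For Reiter's extensions, the whole left column is NP-complete and the whole right column is $\Sigma^P_2$-complete (see [KS91, Got92]).

The proof uses a variant of the notion of an unfounded set. Let $X$ be a weak extension. A nonempty structure $Z$ disjoint from $X$ is *self-supporting* if every $w\in Z$ belongs to $E_\Delta(X\cup Y)$ for some $Y\subseteq Z$.

**Lemma 5.2** *A weak extension $X$ is ultimate if and only if there is no self-supporting set.*

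Proof: By induction, a self-supporting set is contained in every member of the lower iteration of $U^1(\cdot,X)$. Conversely, the limit $P$ of this iteration contains $X$ and satisfies $P=U^1(P,X)$. If $P\ne X$, then $P\setminus X$ is self-supporting. □

**Theorem 5.3** *For a disjunction-free semi-normal theory, the ultimate extensions are the Reiter extensions.*

Proof: Every Reiter extension is ultimate. Let $X$ be ultimate, and let $R\supseteq X$ be the limit of its standard lower iteration, so that $R=G(R,\mathrm{con}(X))$. We show that $R=X$.

If $X=\emptyset$, no justification is consistent with $X$, and $R=\mathrm{Mod}(W)=X$. Otherwise $X$ and $R$ are defined by consistent sets of literals $L_X\supseteq L_R$. Choose a world $w$ that satisfies $L_R$ and falsifies every literal of $L_X\setminus L_R$. Then $w\in R$, and the literals true throughout $X\cup\{w\}$ are those of $L_R$.

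Let $\alpha:\beta/\gamma$ fire in $X\cup\{w\}$. Then $R\models\alpha$. If $\beta$ is consistent with $X$, then $R\models\gamma$, and so $w$ satisfies $\gamma$. Otherwise $w$ satisfies $\beta$, and hence $\gamma$. Since $w$ also satisfies $W$, we get $w\in E_\Delta(X\cup\{w\})$. By Lemma 5.2, $w\in X$, and so $L_X=L_R$. □

Bogaerts, Vennekens and Denecker [BVD15] introduced grounded fixpoints and proved that stable fixpoints are grounded. In our lattice, a fixpoint $X$ is *grounded* if there is no nonempty $Z$ disjoint from $X$ with $Z\subseteq E_\Delta(X\cup Z)$. For normal defaults we obtain a converse.

**Theorem 5.4** *Let $X$ be a weak extension of a normal theory with $m$ defaults. Then $X$ is ultimate if and only if it is grounded. If it is not grounded, a set $Z$ of at most $m+1$ worlds witnesses this.*

Proof: A witness against groundedness is self-supporting. So ultimate extensions are grounded.

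If $X$ is not ultimate, take an inclusion-minimal self-supporting set $Z$. Clearly $Z\models W$. Let $\alpha:\beta/\beta$ fire in $X\cup Z$, and suppose that $Z'=Z\setminus\mathrm{Mod}(\beta)$ is nonempty.

Take $w\in Z'$ and $Y\subseteq Z$ with $w\in E_\Delta(X\cup Y)$. The default does not fire in $X\cup Y$, although $X\cup Y\models\alpha$. So no world of $X\cup Y$ satisfies $\beta$. Hence $X\models\neg\beta$ and $Y\subseteq Z'$. As $w$ was arbitrary, $Z'$ is self-supporting, and $Z'=Z$ by minimality. But then $\beta$ is not consistent with $X\cup Z$, a contradiction. Thus $Z\subseteq E_\Delta(X\cup Z)$, and $X$ is not grounded.

Given any witness $Z$, form $Z_0\subseteq Z$ by keeping one arbitrary world and, for each prerequisite that fails somewhere in $Z$, one world where it fails. Every default that fires in $X\cup Z_0$ fires in $X\cup Z$. So $Z_0\subseteq E_\Delta(X\cup Z)\subseteq E_\Delta(X\cup Z_0)$. □

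A normal theory can have ultimate extensions that are not Reiter extensions. Take $W=\emptyset$ and the defaults
$$\frac{p\vee q:p}{p},\qquad\frac{p\vee\neg q:p}{p},\qquad\frac{:\neg p\wedge q}{\neg p\wedge q},\qquad\frac{:\neg p\wedge\neg q}{\neg p\wedge\neg q}.$$
Then $X=\mathrm{Mod}(p)$ is a weak extension, and its standard iteration stays at $\Omega$. If one world is added to $X$, one of the first two defaults removes it. If both missing worlds are added, the last two defaults remove them. So $X$ is ultimate.

For semi-normal defaults with arbitrary formulas, the exponential cost returns. Janhunen [Jan03] showed that semi-normal defaults can simulate arbitrary ones under Reiter's semantics. Here we need a simulation that preserves the ultimate iteration.

**Proposition 5.5** *Credulous reasoning with ultimate extensions is EXPTIME-hard for semi-normal theories.*

Proof: Let $At$, $F$ and $P_t$ be as for $\Delta_u$. We add atoms $r$, $e$, and $\bar q$ for $q\in At$. Let $\pi_0=\neg r\wedge\neg e$ and $\pi_1=\neg r\wedge e$. The new theory has $W=\emptyset$ and, for $j=0,1$, the following defaults.

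- (a) For each rule $\gamma\leftarrow p_1,\dots,p_\mu,\mathbf{not}\,q_1,\dots,\mathbf{not}\,q_\nu$ of $\Delta_u$, the normal default with prerequisite $\pi_j\to(p_1\wedge\dots\wedge p_\mu)$ and consequent $(\pi_{1-j}\wedge\bar q_1\wedge\dots\wedge\bar q_\nu)\to\gamma$.
- (b) For each $q\in At$, the prerequisite-free default with justification $\pi_j\wedge\neg q$ and consequent $\pi_{1-j}\to\bar q$.
- (c) The normal default with prerequisite $\pi_j\to h$ and consequent $\neg\pi_{1-j}$.

The defaults (b) are semi-normal because $\pi_j$ entails $\neg\pi_{1-j}$. Let $\hat E$ be the operator of this theory, and let $X=\mathrm{Mod}(r)$. Since $r$ entails all consequents, every value of $\hat E$ contains $X$. So $r$ holds in some ultimate extension exactly when $X$ is one.

For $Q\supseteq X$, let $Q^{(j)}$ be the set of all $w\cap At$ such that $w\in Q$ satisfies $\pi_j$. Put $I=\bigcap Q^{(j)}$, with $\bigcap\emptyset=At$. We claim that
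$$\hat E(Q)^{(1-j)}=\begin{cases}\emptyset&\text{if }h\in I,\\ F(I)&\text{otherwise.}\end{cases}$$
Indeed, worlds satisfying $\pi_{1-j}$ are constrained only by the defaults with index $j$, and the justifications in (a) and (c) are consistent with $Q$. Default (c) fires exactly when $h\in I$. The defaults (b) force $\bar q$ for $q\notin I$. The defaults (a) then force the heads of the rules whose bodies are true in $I$. Conversely, if $h\notin I$, every world of $F(I)$ extends to a world of $\hat E(Q)$ satisfying $\pi_{1-j}$, by making $\bar q$ true exactly for $q\notin I$.

In particular, $\hat E(X)=X$. Let $R_t$ be the ultimate lower iteration at $X$. The world $At$ does not affect intersections, and $F(I)=\{At\}$ when $h\in I$. So the claim gives, by induction,
$$R_t^{(j)}\cup\{At\}=P_t\qquad(j=0,1).$$
If $u$ is accepted, then $P_\tau\models h$, and the claim gives $R_{\tau+1}=X$. Otherwise $At\setminus\{h\}\in R^{(0)}_t$ for all $t$, and $X$ is not ultimate. □

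Proof of Theorem 5.1: The EXPTIME entries follow from Theorem 4.1 and Proposition 5.5.

By Theorem 5.3, the two NP entries concern Reiter's extensions, which can be guessed and verified in polynomial time. Hardness follows from the usual encoding of satisfiability (compare [KS91]). For a formula in conjunctive normal form, take the defaults $:x/x$ and $:\neg x/\neg x$ for each variable $x$, the default $l:c_i/c_i$ for each literal $l$ of clause $i$, and the default $\bigwedge_ic_i:p/p$. Some extension satisfies $p$ exactly when the formula is satisfiable.

For normal theories, guess the set of defaults that fire. With $W$, their consequents define a candidate $X$. An NP oracle determines which prerequisites hold in $X$ and which justifications are consistent with it. This verifies the guess, and one more call tests the query. By Theorem 5.4, a final call, asking for a witness of at most $m+1$ worlds, decides whether $X$ is ultimate. So the problem is in $\Sigma^P_2$.

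For hardness we follow the idea of [Got92]. Given $\exists\vec x\,\forall\vec y\,\varphi$, take $W=\{\varphi\to p\}$, with $p$ new, and the defaults $:x_i/x_i$ and $:\neg x_i/\neg x_i$. The weak extensions are defined by $W$ and an assignment to $\vec x$. All are Reiter extensions, and hence ultimate. One of them satisfies $p$ exactly when the quantified formula is true. □

## 6 CONCLUSIONS AND DISCUSSION

We determined the complexity of the ultimate semantics of finite propositional default and autoepistemic theories. Corollary 3.3 supports the view that these semantics are canonical. Ultimate extensions are exactly what one obtains by closing Reiter's semantics under equality of operators. Theorems 4.1 and 4.2 show that they require exponential time, as does every alternative satisfying (I), (M) and (C).

Finding the fixpoints plays no part in this cost. The operator of $\Delta_u$ has one fixpoint and reaches it from any structure in three steps. The exponential time goes into deciding whether this fixpoint can be derived by a monotone process.

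Our results leave two ways to obtain independence from syntax at a moderate cost. One is to restrict the defaults. For normal theories, credulous reasoning with ultimate extensions is no harder than in Reiter's logic. The other is to give up condition (C) and use a notion that does not rest on approximation by intervals, such as groundedness. On normal theories the two lead to the same extensions.
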